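# The Price of Nonlinearity in Independence Screening

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonparametric independence screening (NIS) of Fan, Feng and Song (2011) ranks covariates by the $L_2$ norms of their marginal spline fits. Its model size is bounded through an eigenvalue of the spline design, whereas that of linear screening is bounded through the top eigenvalue $\lambda$ of the correlation matrix. We ask whether $\lambda$ controls NIS as well, and answer the question for coordinatewise transforms of log-concave vectors. With $d_n$ basis functions and marginal regressions of smoothness $d$, the worst-case number of variables above a threshold $\nu$ has exact order $\lambda\nu^{-1}\min\{d_n,\nu^{-1/(2d+1)}\}$. This exceeds the order $\lambda\nu^{-1}$ of linear screening and of Gaussian copulas. Ranking by the $L_1$ norm removes the excess, and ranking by any other $L_q$ norm does not. The main tool is a dimension-free inequality: for log-concave $Z$ and arbitrary bounded measurable $\phi_j$, the variance of $\sum_j\phi_j(Z_j)$ is at most $C\lambda\sum_j\|\phi_j\|_\infty^2$.

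## 1 Introduction

A screening rule should keep the active variables and few others. For the correlation screening of Fan and Lv (2008), the second property has a simple explanation. If the covariates are standardized and their correlation matrix has top eigenvalue $\lambda$, then $\sum_j\operatorname{cov}^2(Y,X_j)\le\lambda\operatorname{var}(Y)$. Hence only $O(\lambda/\nu)$ squared covariances can exceed $\nu$; see also Fan and Song (2010).

Fan, Feng and Song (2011), henceforth FFS, introduced NIS because marginal regressions can be far from linear when the design is not normal. Their Theorem 2 bounds the selected model size by means of the top eigenvalue of the Gram matrix of all $pd_n$ spline functions. They identify this bound with that of Fan and Lv by assuming that the two eigenvalues grow at the same rate. Does the ordinary correlation matrix in fact control NIS?

In general it does not. Let $X_j=S_jV$, with independent random signs $S_j$ and a common uniform variable $V$. These covariates are uncorrelated, yet each of them determines the response $Y=X_1^2$. For Gaussian copulas the answer is positive. Guo and Zhang (2022, Corollary 2) proved that
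$$\operatorname{var}\Big\{\sum_j\phi_j(X_j)\Big\}\le\lambda\sum_j\operatorname{var}\{\phi_j(X_j)\},\tag{1}$$
where $\lambda$ refers to the latent Gaussian vector. Their proof uses Hermite expansions and needs the latent pairs to be normal.

Log-concave laws are a natural next class. They include normal laws, uniform laws on convex bodies, and the random effect design in the simulations of FFS. The Kannan–Lovász–Simonovits (KLS) conjecture for this class was recently proved by Bizeul, Klartag and Lehec (2026), using a criterion of Song and Zhang; see also Balasubramanian and Kasiviswanathan (2026). It bounds the left side of (1) through the derivatives of the $\phi_j$, which are large for splines. Smoothing a rough function first is costly too: for empirical distribution functions, Bobkov and Götze (2010) obtain cube-root rather than square-root rates in this way.

In this paper we prove a substitute for (1) that holds for all log-concave vectors and requires no regularity of the $\phi_j$, not even bounded variation. It shows that the centered spline eigenvalue is $O(\lambda)$ for every choice of knots. We then determine the worst-case model size of NIS up to a constant, jointly in $\lambda$, $d_n$ and the threshold, for each degree of smoothness. The loss relative to linear screening comes from inactive variables whose marginal regressions are narrow spikes. An $L_1$ utility discounts such spikes and recovers the linear order.

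Our proof starts from the $L_2$ duality method used by Klartag (2009) and Barthe and Klartag (2020). It also compares parallel slices of a log-concave law by optimal transport, an idea related to Eldan and Klartag (2014). The new step, Lemma 3, turns the displacement interpolation of McCann (1997) into a positive linear functional. Positivity allows an integration by parts against functions that are merely bounded.

Section 2 describes the procedure and the designs. Section 3 states the main results, and Section 4 introduces the $L_1$ rule. Section 5 gives the extremal examples. A discussion is in Section 6, and the proofs are in Section 7.

## 2 Screening under log-concave designs

We observe $n$ independent copies of $(\mathbf X,Y)$, where $\mathbf X\in[0,1]^p$ and
$$Y=m(\mathbf X)+\varepsilon,\qquad E(\varepsilon\mid\mathbf X)=0,\qquad EY=0.$$
Our upper bounds do not need $m$ to be additive. Our lower bounds use an additive model with two active variables.

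Put $f_j=E(Y\mid X_j)$. For a function of $X_j$, let $\|\cdot\|_q$ be its $L_q$ norm under the law of $X_j$, and let $\|\cdot\|=\|\cdot\|_2$. We reserve $\|\cdot\|_n$ for the empirical $L_2$ norm and $\mathbb P_n$ for the sample average.

Let $\mathcal S_n$ be the space of splines of fixed degree $l\ge1$ with equally spaced simple knots. It has dimension $d_n\ge l+4$ and knot spacing $\Delta=1/(d_n-l)$. Its B-splines $\Psi_1,\dots,\Psi_{d_n}$ are nonnegative and sum to one. Let $f_{nj}$ and $\hat f_{nj}$ be the population and sample least-squares fits of $Y$ on $X_j$ in $\mathcal S_n$. NIS selects
$$\widehat{\mathcal M}_\nu=\{j:\|\hat f_{nj}\|_n^2\ge\nu\}.$$

Let $\boldsymbol\Psi$ be the vector of all $\Psi_k(X_j)$. For $\nu\asymp d_nn^{-2\kappa}$, FFS bound $|\widehat{\mathcal M}_\nu|$ by a multiple of $n^{2\kappa}\lambda_{\max}(E\boldsymbol\Psi\boldsymbol\Psi^T)$. This matrix has to be centered, because the vector of ones shows that its top eigenvalue is always at least $p/d_n$. Since $EY=0$, their argument applies equally to
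$$\boldsymbol\Sigma_0=\operatorname{cov}(\boldsymbol\Psi),$$
and we study this matrix.

A random vector is *log-concave* if, on the affine hull of its support, it has a density $e^{-V}$ with $V$ convex and possibly infinite. It is *isotropic* if it has mean zero and identity covariance.

## 3 The size of the selected model

### 3.1 Preliminaries

Conditions A, B, D and E below are those of FFS, slightly weakened, and we keep their labels. Condition L is new.

**A.** Each $f_j$ satisfies $|f_j^{(r)}(x)-f_j^{(r)}(x')|\le K|x-x'|^\alpha$, for an integer $r\ge0$ and some $\alpha\in(0,1]$. Put $d=r+\alpha$. We also allow $d=0$, meaning that no smoothness is assumed.

**B.** Each $X_j$ has a density on $[0,1]$ with values in $[K_1,K_2]$, where $K_1>0$.

**D.** $\|m\|_\infty\le B_1$.

**E.** $E\{\exp(B_2|\varepsilon|)\mid\mathbf X\}\le B_3$ for some $B_2>0$.

**L.** $X_j=h_j(Z_j)$ for Borel functions $h_j$ and a log-concave vector $Z$ with nonconstant coordinates. The top eigenvalue of the correlation matrix of $Z$ is at most $\lambda$.

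Unless stated otherwise, $c$ and $C$ are positive constants depending only on $l$ and the constants in A, B, D and E. We use three known facts. The first two are standard for splines (Stone, 1985; Zhou, Shen and Wolfe, 1998).

**Fact 1.** Under A and B with $0<d\le l$, we have $\|f_j-f_{nj}\|\le Cd_n^{-d}$.

**Fact 2.** Under B, the eigenvalues of $(E\Psi_k(X_j)\Psi_{k'}(X_j))_{k,k'}$ lie in $[D_1/d_n,D_2/d_n]$, for positive constants $D_1,D_2$.

**Fact 3** (Bizeul, Klartag and Lehec, 2026, Theorem 1.1). There is a universal $C_\star\ge1$ such that, for every log-concave law $\rho$ and every locally Lipschitz $u\in L_2(\rho)$,
$$\operatorname{var}_\rho(u)\le C_\star\,\lambda_{\max}\{\operatorname{cov}(\rho)\}\int|\nabla u|^2d\rho.$$

### 3.2 A variance inequality

We state the inequality for functions of low-dimensional projections, so that it also covers grouped variables and interactions.

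**Theorem 1.**

(i) *Let $\xi$ be isotropic and log-concave in $\mathbb R^N$. Let $P_1,\dots,P_p$ be orthogonal projections of rank at most $k$, with $\lambda_{\max}(\sum_jP_j)\le\lambda$. For all bounded Borel functions $\phi_j$,*
$$\operatorname{var}\Big\{\sum_j\phi_j(P_j\xi)\Big\}\le C_kC_\star\lambda\sum_j\|\phi_j\|_\infty^2,$$
*where $C_k$ depends only on $k$.*

(ii) *There is a universal $C_0$ such that, under Condition L,*
$$\operatorname{var}\Big\{\sum_j\phi_j(X_j)\Big\}\le C_0\lambda\sum_j\|\phi_j\|_\infty^2\tag{2}$$
*and*
$$\sum_j\|f_j\|_1^2\le C_0\lambda\operatorname{var}\{m(\mathbf X)\}.\tag{3}$$

A spline $\sum_k\beta_k\Psi_k$ is bounded by $\max_k|\beta_k|\le|\beta|$. Thus (2) gives the following.

**Corollary 1.** *Under Condition L, $\lambda_{\max}(\boldsymbol\Sigma_0)\le C_0\lambda$. This holds for every degree and every number and placement of knots.*

For Gaussian copulas satisfying B, (1) and Fact 2 give the smaller order $\lambda/d_n$. Example 1 shows that this gain is lost in the simulation design of FFS, so the corollary is sharp. The same example shows that no $L_q$ norm with $q<\infty$ can replace the sup norm in (2).

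If Fact 3 is replaced by the earlier bound of Klartag (2023), our proofs give all the upper bounds with $\lambda\log(p+1)$ in place of $\lambda$.

### 3.3 Matching upper and lower bounds

Define
$$H(\nu)=\frac{\lambda}{\nu}\min\big\{d_n,\ \nu^{-1/(2d+1)}\big\},\qquad e_n(\nu)=Cpd_n\exp(-cn\nu/d_n).$$

**Theorem 2.** *Suppose that Conditions A, B, D and L hold, and let $0<\nu\le1$.*

(i) *At most $CH(\nu)$ indices satisfy $\|f_{nj}\|^2\ge\nu$.*

(ii) *If Condition E also holds, then with probability at least $1-e_n(\nu)$,*
$$\{j:\|f_{nj}\|^2\ge4\nu\}\subset\widehat{\mathcal M}_\nu\qquad\text{and}\qquad|\widehat{\mathcal M}_\nu|\le CH(\nu).$$

**Theorem 3.** *Fix $d\ge0$ and $l\ge1$. For all $\lambda\ge3$, $d_n\ge l+4$ and $0<\nu\le c$, there are a dimension $p$ and an additive model with the following properties.*

(i) *Conditions A, B, D, E and L hold, with $K,K_1,K_2,B_1,B_2,B_3$ absolute constants.*

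(ii) *Only $X_1$ and $X_2$ are active, with $\|f_{n1}\|^2=1/12$ and $\|f_{n2}\|^2=\nu$.*

(iii) *There are at least $cH(\nu)$ inactive variables, and each has $\|f_{nj}\|^2\ge36\nu$. With probability at least $1-e_n(\nu)$, NIS ranks all of them above $X_2$.*

Thus $H(\nu)$ is the exact worst-case order of the model size needed to retain a signal of strength $\nu$. The lower bound concerns the ranking itself, so a data-driven threshold cannot avoid it.

For the threshold $\nu\asymp d_nn^{-2\kappa}$ of FFS, the first term in the minimum gives the size $O(\lambda n^{2\kappa})$. This justifies their comparison with Fan and Lv, although their required signal is $d_n$ times larger. The second term improves on it. With $d_n\asymp n^{2\kappa/(2d+1)}$, the smallest order that their Condition F permits, the exact order is
$$\lambda\,n^{2\kappa\{1-(2d+1)^{-2}\}}.$$

## 4 Screening by the $L_1$ norm

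Inequality (3) suggests changing the utility. The next result shows that $q=1$ is the only exponent giving the order $\lambda/\delta^2$ of linear screening.

**Proposition 1.** *Fix $1\le q<\infty$. Under Conditions A, B, D and L,*
$$\#\{j:\|f_j\|_q\ge\delta\}\le C\lambda\,\delta^{-2(d+1)/(d+1/q)}.$$
*For $\lambda\ge3$ and $0<\delta\le c$, this order is attained by a model as in Theorem 3(i). Here the constants may also depend on $q$.*

We therefore keep the marginal fits of NIS and select
$$\widehat{\mathcal A}_\delta=\Big\{j:\int_0^1|\hat f_{nj}(x)|\,dx\ge\delta/2\Big\}.$$

**Theorem 4.** *Suppose that Conditions B, D, E and L hold, that $0<\delta\le1$, and that $\max_j\|f_j-f_{nj}\|\le K_1\delta/8$. With probability at least $1-e_n(\delta^2)$,*
$$\Big\{j:\int_0^1|f_j|\,dx\ge\delta\Big\}\subset\widehat{\mathcal A}_\delta\qquad\text{and}\qquad|\widehat{\mathcal A}_\delta|\le C\lambda/\delta^2.$$

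In the setting of Fact 1, the approximation condition holds once $d_n\ge C\delta^{-1/d}$. The rule needs the active signals to be large in $L_1$, so it would discount an active spike too. When their $L_1$ and $L_2$ norms are comparable, this costs only a constant. For instance, take $0<d\le l$ and $d_n\ge C\nu^{-1/(2d)}$ in the model of Theorem 3. The $L_1$ rule keeps both active variables in a set of size $O(\lambda/\nu)$, whereas NIS needs order $\lambda\nu^{-(2d+2)/(2d+1)}$.

## 5 Examples

**Example 1.** In their Examples 3, 4 and 6, FFS take $X_j=(W_j+tU)/(1+t)$, with $U,W_1,\dots,W_p$ independent and uniform on $[0,1]$. This vector is log-concave, and its top correlation eigenvalue is $\lambda\le1+pt^2$.

Let $p^{-1/2}\le t\le\Delta/2$. Since $\Psi_1(x)=(1-x/\Delta)_+^l$,
$$\frac{d}{du}E\{\Psi_1(X_j)\mid U=u\}=-t\,\Psi_1\Big(\frac{tu}{1+t}\Big)\le-2^{-l}t.$$
Conditioning on $U$ gives $\operatorname{var}\{\sum_j\Psi_1(X_j)\}\ge4^{-l}p^2t^2/12$. Hence
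$$\lambda_{\max}(\boldsymbol\Sigma_0)\ge4^{-l}\lambda/24.$$
On the other hand, $\|\Psi_1(X_j)\|_q^q\le2\Delta$ for every $q\ge1$. So (2) fails for each $L_q$ norm with $q<\infty$ as $\Delta\to0$. With $t=p^{-1/2}\asymp\Delta$, inequality (1) fails by a factor of order $\sqrt p$, even though $\lambda\le2$.

The cause is the edge of the support. A slight common shift is nearly invisible to correlations, but it decides whether values near the edge can occur. The next example smooths the edge so that Conditions A and B hold.

**Example 2.** Fix a smooth, concave, nondecreasing function $\chi$ on $[0,\infty)$ that equals $s$ on $[0,1/2]$ and is constant on $[1,\infty)$. For $0<\eta\le1/4$, put
$$I(x)=\eta\,\chi\{\min(x,1-x)/\eta\},\qquad 0\le x\le1.$$
Then $I$ is smooth and concave, with $0\le I\le\eta$ and $|I'|\le1$. The solution of $G'=I(G)$, $G(0)=1/2$, is a distribution function on $\mathbb R$. Its density is symmetric. It is also log-concave, because $(\log G')'=I'(G)$ is nonincreasing.

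Let $U,U'$ be uniform on $[-1/2,1/2]$, let $W_j\sim G$, and let $\varepsilon\sim N(0,1)$, all independent. For $a,\beta\in(0,1]$, define
$$X_1=U+\tfrac12,\qquad X_2=U'+\tfrac12,\qquad X_j=G(W_j+aU)\quad(3\le j\le p),$$
$$Y=U+\beta U'+\varepsilon.$$
Lemma 5 shows that each inactive $f_j$ consists of two spikes with height of order $a$ and width of order $\eta$. Each such variable adds at most $a^2\eta^2$ to the bound on the correlation eigenvalue.

## 6 Discussion

Under Condition L, the latent correlation matrix controls nonparametric screening, and the norm that it controls without loss is $L_1$. The results concern worst-case orders. We have not optimized the constants or compared the two rankings numerically.

Two questions remain open. First, Example 2 is log-concave only after a transformation. We do not know whether the loss persists when $\mathbf X$ itself is log-concave and satisfies Condition B. Second, it would be useful to strengthen (2) to an exponential tail bound.

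## 7 Proofs

### 7.1 The variance inequality

In this subsection $c$ and $C$ depend only on $k$, and $\sigma=C_\star^{1/2}\ge1$. We write $\mathcal W_1,\mathcal W_2$ for the Wasserstein distances. Two more known results are needed.

**Fact 4** (Lovász and Vempala, 2007, Theorem 5.14; Kim and Samworth, 2016, Theorem 2). A continuous isotropic log-concave density $g$ on $\mathbb R^k$ satisfies $g(t)\ge c$ for $|t|\le1/9$, and $g(t)\le Ce^{-c|t|}$ for all $t$.

**Fact 5** (Peyre, 2018; Liu, 2020). If $\rho$ has Poincaré constant $C_P$ and $\rho'\ll\rho$ is a probability measure, then $\mathcal W_2^2(\rho',\rho)\le4C_P\operatorname{var}_\rho(d\rho'/d\rho)$. In particular, $\rho'\le M\rho$ implies $\mathcal W_2^2(\rho',\rho)\le4MC_P$.

In Lemmas 1–3, $\mu$ is an isotropic log-concave law with a smooth positive density $\pi$ on $\mathbb R^N$, where $N>k$. Write $x=(t,y)\in\mathbb R^k\times\mathbb R^{N-k}$. Let $g$ be the marginal density of $t$. The *slice* $\mu_t$ is the conditional law of $y$, with density $\pi(t,\cdot)/g(t)$. Put $B=\{t:|t|\le1/9\}$.

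The first lemma is McCann's density estimate, applied to two slices.

**Lemma 1.** *Let $t,a\in\mathbb R^k$, $0<s<1$ and $t_s=(1-s)t+sa$. Let $T$ be the Brenier map from $\mu_t$ to $\mu_a$, and let $\rho_s$ be the image of $\mu_t$ under $T^s=(1-s)\mathrm{Id}+sT$. Then $\mathcal W_2(\mu_t,\rho_s)=s\mathcal W_2(\mu_t,\mu_a)$ and*
$$\rho_s\le\frac{g(t_s)}{g(t)^{1-s}g(a)^s}\,\mu_{t_s}.$$

*Proof.* The first assertion is the geodesic property of displacement interpolation. By McCann (1997), $\rho_s$ is absolutely continuous. Identifying measures with their densities, his change of variables formula gives, for almost every $y$,
$$\mu_t(y)=\rho_s(T^sy)\det\{(1-s)\mathrm{Id}+s\nabla T\}=\mu_a(Ty)\det\nabla T.$$
Here $\nabla T$ is symmetric and nonnegative definite, so the first determinant is at least $(\det\nabla T)^s$. Therefore
$$\rho_s(T^sy)\le\mu_t(y)^{1-s}\mu_a(Ty)^s\le\frac{\pi(t_s,T^sy)}{g(t)^{1-s}g(a)^s},$$
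where the last step uses the log-concavity of $\pi$. $\Box$

**Lemma 2.** *Let $\omega(t)=1+|t|+\log_+\{1/g(t)\}$. For $|a|\le1/18$ and all $t$,*
$$\mathcal W_2(\mu_t,\mu_a)\le C\sigma\omega(t).$$
*Consequently, $\int\mathcal W_2^2(\mu_t,\mu_a)g(t)\,dt\le C\sigma^2$.*

*Proof.* For a unit vector $\theta$, the vector $(t,\theta^Ty)$ is isotropic and log-concave in $\mathbb R^{k+1}$. Fact 4, in dimensions $k$ and $k+1$, gives $\int(\theta^Ty)^2d\mu_t\le C$ for $t\in B$. By Fact 3, these slices have Poincaré constant at most $C\sigma^2$. Moreover,
$$\ell=\sup_{t,a\in B}\mathcal W_2(\mu_t,\mu_a)$$
is finite. We first prove that $\ell\le C\sigma$.

*Step 1: comparing $\mathcal W_2$ with $\mathcal W_1$.* For $t,a\in B$, take a $\mathcal W_1$-optimal coupling $(y,y')$ of $\mu_t$ and $\mu_a$. Condition it on the event $|y-y'|\le2\mathcal W_1(\mu_t,\mu_a)$, which has probability at least $1/2$. The new marginals are bounded by $2\mu_t$ and $2\mu_a$. Fact 5 and the triangle inequality give
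$$\mathcal W_2(\mu_t,\mu_a)\le2\mathcal W_1(\mu_t,\mu_a)+C\sigma.\tag{4}$$

*Step 2: nearby slices.* For $t,a\in B$, Lemma 1 and Fact 4 give $\rho_s\le C\mu_{t_s}$. By Fact 5,
$$\mathcal W_2(\mu_t,\mu_{t_s})\le s\ell+C\sigma.\tag{5}$$

*Step 3: bounding $\ell$.* Let $h(y)$ be 1-Lipschitz with $\int h\,d\mu=0$, and put $\bar h(t)=\int h\,d\mu_t$. Jensen's inequality and Fact 3 give $\int\bar h^2g\le\sigma^2$.

Fix $t\in B$. The ball $\frac78t+\frac18B$ lies in $B$, so its probability is at least $c$. It therefore contains a point $t'$ with $|\bar h(t')|\le C\sigma$. Applying (5) with $s=1/8$ gives $|\bar h(t)|\le\ell/8+C\sigma$.

By Kantorovich duality, $\mathcal W_1(\mu_t,\mu_a)\le\ell/4+C\sigma$ for all $t,a\in B$. Now (4) gives $\ell\le\ell/2+C\sigma$, so $\ell\le C\sigma$.

*Step 4: arbitrary $t$.* Let $|a|\le1/18$, and apply Lemma 1 from $\mu_a$ to $\mu_t$ with $s=1/\{18\omega(t)\}$. The point $a_s=(1-s)a+st$ lies in $B$, and $g(t)^{-s}\le e$. The interpolating measure is thus at most $C\mu_{a_s}$. By Fact 5,
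$$s\mathcal W_2(\mu_a,\mu_t)\le\mathcal W_2(\mu_a,\mu_{a_s})+C\sigma\le C\sigma.$$
Finally, $\int\omega^2g\le C$ by Fact 4 and the inequality $g\log_+^2(1/g)\le C\sqrt g$. $\Box$

For the rest of this subsection, $\|\cdot\|$ is the $L_2(\mu)$ norm. Vectors carry the Euclidean norm and matrices the Frobenius norm.

**Lemma 3.** *For $\phi\in C_c^\infty(\mathbb R^k)$, $v\in C_c^\infty(\mathbb R^N)$ and a unit vector $e\in\mathbb R^k$,*
$$\Big|\int v(x)\,e\cdot\nabla\phi(t)\,d\mu(x)\Big|\le C\|\phi\|_\infty\big(\|v\|+\sigma\|\nabla v\|\big).$$

*Proof.* Assume $\|\phi\|_\infty\le1$ and fix $|a|\le1/18$. Let $T_t$ be the Brenier map from $\mu_t$ to $\mu_a$. The optimal plans depend measurably on $t$ (Villani, 2009, Corollary 5.22), so $T_t(y)$ can be taken jointly measurable. Define
$$b(t,y)=(t-a,\ y-T_t(y)).$$
Lemma 2 gives $\|b\|\le C\sigma$.

Let $w\ge0$ be bounded and continuously differentiable, with bounded gradient. Put $M=\sup g/g(a)\le C$. Apply Lemma 1 on each slice, and then change variables from $t$ to $t_s$:
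$$\begin{aligned}\int w\{x-sb(x)\}\,d\mu&\le\int\Big\{\frac{g(t)}{g(a)}\Big\}^s g(t_s)\int w(t_s,y)\,d\mu_{t_s}(y)\,dt\\&\le M^s(1-s)^{-k}\int w\,d\mu.\end{aligned}$$
Subtract $\int w\,d\mu$, divide by $s$, and let $s\downarrow0$. With $\gamma=k+\log M$, dominated convergence gives
$$J(w):=\int(\gamma w+b\cdot\nabla w)\,d\mu\ge0.\tag{6}$$

The same formula defines $J$ for signed $w$, so $J$ is a positive linear functional. Put $v_\tau=(v^2+\tau^2)^{1/2}$. Then $v_\tau\pm\phi v\ge0$ and $|\nabla v_\tau|\le|\nabla v|$. Hence $|J(\phi v)|\le J(v_\tau)$, and letting $\tau\downarrow0$ yields
$$|J(\phi v)|\le\gamma\|v\|+\|b\|\,\|\nabla v\|.$$
Since $\phi$ depends only on $t$, the product rule gives
$$J(\phi v)=\int\phi\,(\gamma v+b\cdot\nabla v)\,d\mu+\int v\,(t-a)\cdot\nabla\phi\,d\mu.$$
It follows that
$$\Big|\int v\,(t-a)\cdot\nabla\phi\,d\mu\Big|\le C\big(\|v\|+\sigma\|\nabla v\|\big).$$
Use this with $a=0$ and with $a=e/18$, and subtract. $\Box$

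*Proof of Theorem 1.* We begin with three reductions for part (i).

- Appending an independent standard normal coordinate to $\xi$ makes $N$ exceed the rank of every $P_j$.
- For an independent standard normal vector $\zeta$, the vector $(\xi+\tau\zeta)/(1+\tau^2)^{1/2}$ is isotropic and log-concave. It converges to $\xi$ in total variation as $\tau\to0$. So we may assume that the law $\mu$ of $\xi$ has density $e^{-V}$, with $V$ smooth and convex on $\mathbb R^N$.
- By $L_2$ approximation without increasing the sup norm, we may assume that $\phi_j$ is smooth and compactly supported on the range of $P_j$.

Let $\mathcal Lu=\operatorname{tr}\nabla^2u-\nabla V\cdot\nabla u$ for $u\in C_c^\infty(\mathbb R^N)$. Bochner's identity and Fact 3 give
$$\|\mathcal Lu\|^2=\|\nabla^2u\|^2+\int\nabla u^T(\nabla^2V)\nabla u\,d\mu,$$
$$\|\nabla u\|^2=-\operatorname{cov}_\mu(u,\mathcal Lu)\le\sigma\|\nabla u\|\,\|\mathcal Lu\|.$$
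Thus
$$\|\nabla^2u\|\le\|\mathcal Lu\|,\qquad\|\nabla u\|\le\sigma\|\mathcal Lu\|.\tag{7}$$

Put $F(x)=\sum_j\phi_j(P_jx)$ and $S=\sum_j\|\phi_j\|_\infty^2$. Integration by parts gives $\operatorname{cov}_\mu(F,-\mathcal Lu)=\int\nabla F\cdot\nabla u\,d\mu$. In the $j$th term, let $e$ run through an orthonormal basis of the range of $P_j$, and apply Lemma 3 with $v=e\cdot\nabla u$. By the Cauchy–Schwarz inequality and (7),
$$\begin{aligned}|\operatorname{cov}_\mu(F,\mathcal Lu)|&\le C\sum_j\|\phi_j\|_\infty\big(\|P_j\nabla u\|+\sigma\|(\nabla^2u)P_j\|\big)\\&\le C(\lambda S)^{1/2}\big(\|\nabla u\|+\sigma\|\nabla^2u\|\big)\\&\le C\sigma(\lambda S)^{1/2}\|\mathcal Lu\|.\end{aligned}$$

The functions $\mathcal Lu$ are dense among the centered functions in $L_2(\mu)$. Indeed, if $h$ is orthogonal to all of them, then $h$ is smooth and $\mathcal Lh=0$, by elliptic regularity. For a smooth cutoff $\psi$ we then have $\|\nabla(\psi h)\|=\|h\nabla\psi\|$. Letting $\psi\uparrow1$ with $\sup|\nabla\psi|\to0$ shows that $h$ is constant. Hence $\operatorname{var}_\mu(F)\le C\sigma^2\lambda S$, which is (i).

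For (ii), the standardized coordinates of $Z$ can be written as $\theta_j^T\xi$, with $\xi$ isotropic and log-concave and $|\theta_j|=1$. The matrix $\sum_j\theta_j\theta_j^T$ has the same nonzero eigenvalues as the correlation matrix $(\theta_i^T\theta_j)$. So (2) is the case $k=1$ of (i).

Now take $\phi_j=\|f_j\|_1\operatorname{sign}(f_j)$ in (2). Then
$$\sum_j\|f_j\|_1^2=\operatorname{cov}\Big\{m(\mathbf X),\sum_j\phi_j(X_j)\Big\}\le\Big[C_0\lambda\operatorname{var}\{m(\mathbf X)\}\sum_j\|f_j\|_1^2\Big]^{1/2},$$
which proves (3). $\Box$

### 7.2 Upper bounds

**Lemma 4.** *Suppose that Conditions B, D and E hold, and let $0<\delta\le1$. With probability at least $1-e_n(\delta^2)$, for all $j$,*
$$\|\hat f_{nj}-f_{nj}\|\le\delta,\qquad\tfrac12\|\hat f_{nj}\|^2\le\|\hat f_{nj}\|_n^2\le2\|\hat f_{nj}\|^2.$$

*Proof.* Fix $j$. Let $A$ be the Gram matrix in Fact 2, and let $\hat A$ be its sample version. Both vanish at entries with $|k-k'|>l$. Each remaining entry of $\hat A$ is an average of variables in $[0,1]$ with mean at most $C/d_n$.

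By Bernstein's inequality, outside an event of probability $Cd_ne^{-cn/d_n}$, all entries of $\hat A-A$ are at most $D_1/\{2(2l+1)d_n\}$ in absolute value. The operator norm of $\hat A-A$ is then at most $D_1/(2d_n)$. Hence $A/2\preceq\hat A\preceq2A$, which gives the second assertion.

Write $f_{nj}=\sum_k\beta_k\Psi_k$. Since $\|f_{nj}\|\le B_1$, Fact 2 gives $|\beta|^2\le Cd_n$. Put $M_k=1+\max_{|k'-k|\le l}|\beta_{k'}|$. Then $\sum_kM_k^2\le Cd_n$, and $|f_{nj}|\le M_k$ on the support of $\Psi_k$. The variables
$$\zeta_k=\Psi_k(X_j)\{Y-f_{nj}(X_j)\}/M_k$$
are centered and satisfy $E|\zeta_k|^i\le i!\,C^i/d_n$ for $i\ge2$. For fixed $\tau\in(0,1]$, Bernstein's inequality gives $\max_k|\mathbb P_n\zeta_k|\le\tau\delta/d_n$, except with probability $2d_n\exp(-c\tau^2n\delta^2/d_n)$.

The normal equations read $\hat\beta-\beta=\hat A^{-1}(M_k\mathbb P_n\zeta_k)_k$. Hence $|\hat\beta-\beta|\le C\tau\delta d_n^{1/2}$, and so $\|\hat f_{nj}-f_{nj}\|\le C\tau\delta$. Choose $\tau$ small and take a union bound over $j$. $\Box$

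*Proof of Theorem 2.* By Fact 2, $\|f_{nj}\|_\infty\le Cd_n^{1/2}\|f_{nj}\|$. Also $\|f_{nj}\|^2=E(f_jf_{nj})\le\|f_j\|_1\|f_{nj}\|_\infty$. Therefore
$$\|f_{nj}\|^2\le Cd_n\|f_j\|_1^2.\tag{8}$$

Next we claim that $\|f_j\|_\infty\le C\|f_j\|_1^{d/(d+1)}$. For $d=0$ this follows from Condition D. For $d>0$, let $Q$ be the Taylor polynomial of degree $r$ of $f_j$ at $x$. Take an interval $\mathcal I\subset[0,1]$ of length $h$ containing $x$. On $\mathcal I$ we have $|f_j-Q|\le Kh^d$. Equivalence of norms on polynomials gives
$$|f_j(x)|=|Q(x)|\le\frac Ch\int_{\mathcal I}|Q|\le C\big(h^{-1}\|f_j\|_1+h^d\big).$$
Unless $f_j=0$, we may take $h=(\|f_j\|_1/B_1)^{1/(d+1)}\in(0,1]$, and the claim follows. Consequently,
$$\|f_j\|_q\le\|f_j\|_\infty^{1-1/q}\|f_j\|_1^{1/q}\le C\|f_j\|_1^{(d+1/q)/(d+1)}.\tag{9}$$

Suppose that $\|f_{nj}\|^2\ge\nu$, so that also $\|f_j\|^2\ge\nu$. By (8), and by (9) with $q=2$,
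$$\|f_j\|_1^2\ge c\max\big\{\nu/d_n,\ \nu^{(2d+2)/(2d+1)}\big\}=c\lambda/H(\nu).$$
Part (i) now follows from (3).

For (ii), apply Lemma 4 with $\delta=\nu^{1/2}/2$. On its event, $\|f_{nj}\|^2\ge4\nu$ implies $\|\hat f_{nj}\|_n^2\ge9\nu/8$. Also, $\|\hat f_{nj}\|_n^2\ge\nu$ implies $\|f_{nj}\|^2\ge\nu/25$. Part (i) and the bound $H(\nu/25)\le625H(\nu)$ finish the proof. $\Box$

*Proof of Theorem 4.* Apply Lemma 4 with $K_1\delta/8$ in place of $\delta$. On its event, for all $j$,
$$\int_0^1|\hat f_{nj}-f_j|\,dx\le K_1^{-1}\|\hat f_{nj}-f_j\|\le\delta/4.$$
This gives the inclusion. It also shows that each selected $j$ has $\|f_j\|_1\ge K_1\delta/4$, so (3) bounds the number of selected indices. $\Box$

### 7.3 Lower bounds

**Lemma 5.** *There are $c_1,c_2\in(0,1]$, depending only on $d$, $l$ and $\chi$, such that Example 2 has the following properties.*

(i) *Conditions B, D and E hold with absolute constants. Condition L holds with $\lambda=2+(p-2)a^2\eta^2$.*

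(ii) *If $a\le c_2\eta^d$, then Condition A holds with $K=1$.*

(iii) *For $j\ge3$ and $q\ge1$, we have $\|f_j\|_q\ge c_1a\eta^{1/q}$. If $\eta\ge\Delta$, then also $\|f_{nj}\|^2\ge c_1a^2\eta$.*

*Proof.* (i) The vector $Z=(U,U',W_3+aU,\dots,W_p+aU)$ is a linear image of independent log-concave variables, so it is log-concave. The density of $W_j$ is at most $\eta$, which forces $\operatorname{var}(W_j)\ge1/(12\eta^2)$. Hence $\varrho=\operatorname{corr}(Z_3,U)\le a\eta$.

The correlation matrix of $Z$ is $vv^T$ plus a diagonal matrix with entries in $[0,1]$, where $v=(1,0,\varrho,\dots,\varrho)^T$. This proves Condition L. Conditions D and E are immediate.

Let $\Phi_\tau(x)=G\{G^{-1}(x)+\tau\}$, which is the flow of $\dot x=I(x)$. For $j\ge3$, the conditional distribution function of $X_j$ given $U=u$ is $\Phi_{-au}$. The conditional density is therefore
$$\partial_x\Phi_{-au}(x)=\exp\int_0^{-au}I'\{\Phi_\tau(x)\}\,d\tau\in[e^{-1/2},e^{1/2}].\tag{10}$$
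This proves Condition B.

(ii) A trajectory starting at $x\le1/2$ stays below $1/2+\eta/2\le1-\eta$ for $|\tau|\le1/2$. In this range $I(x)=\eta\chi(x/\eta)$. Let $\Theta_\tau$ be the flow of $\dot s=\chi(s)$, and put $R(\tau,s)=\partial_s\Theta_\tau(s)$. For $x\le1/2$, the density (10) equals $R(-au,x/\eta)$.

The function $R$ is smooth and positive, depends only on $\chi$, and is nondecreasing in $\tau$. For $|\tau|\le1/2$ it satisfies
$$R(0,s)=1,\qquad R(\tau,s)=1\ \ (s\ge3/2),\qquad R(\tau,s)=e^\tau\ \ (s\le1/4).$$
Define
$$\Gamma(a,s)=\frac{E\{UR(-aU,s)\}}{E\{R(-aU,s)\}}.$$
Bayes' formula and symmetry give, for $j\ge3$,
$$f_j(x)=E(U\mid X_j=x)=\Gamma(a,x/\eta)-\Gamma\{a,(1-x)/\eta\}.$$

The smooth function $\Gamma$ vanishes when $a=0$ and when $s\ge3/2$. Thus $|\partial_s^i\Gamma|\le Ca$ for $i\le r+1$. By scaling, $f_j^{(r)}$ has $\alpha$-Hölder constant at most $Ca\eta^{-d}$. The functions $f_1$ and $f_2$ are affine with slopes at most one. This proves (ii).

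(iii) By monotonicity in $\tau$, we have $E\{UR(-aU,s)\}\le0$ for all $s$. For $s\le1/4$,
$$E\{UR(-aU,s)\}=-E\{U\sinh(aU)\}\le-a/12.$$
With (10), this gives $|f_j|\ge e^{-1/2}a/12$ on $[0,\eta/4]$, and the first bound follows.

If $\eta\ge\Delta$, there is a knot $x_0\in[\eta,2\eta]$. The function $h(x)=(1-x/x_0)_+^l$ belongs to $\mathcal S_n$ and is supported in $[0,1/2]$. Therefore
$$-E\{f_j(X_j)h(X_j)\}=-\int_0^{x_0}h(x)E\{UR(-aU,x/\eta)\}\,dx\ge(3/4)^l\,a\eta/48.$$
Also $\|h\|^2\le2e^{1/2}\eta$. The second bound follows from $\|f_{nj}\|\ge|E(f_jh)|/\|h\|$. $\Box$

*Proof of Theorem 3.* Put $\nu'=36\nu/c_1$. In Example 2, take
$$\eta=\max\big\{\Delta,\ (\nu'/c_2^2)^{1/(2d+1)}\big\},\qquad a=(\nu'/\eta)^{1/2},\qquad\beta=(12\nu)^{1/2},$$
and
$$p=2+\big\lfloor(\lambda-2)/(a\eta)^2\big\rfloor.\tag{11}$$
For small $\nu$ we have $\eta\le1/4$ and $\beta\le1$. The choice of $\eta$ ensures $a\le c_2\eta^d\le1$. Lemma 5 now gives (i), together with $\|f_{nj}\|^2\ge36\nu$ for $j\ge3$. Part (ii) holds because $\mathcal S_n$ contains the affine functions. Since $\lambda\ge3$,
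$$p-2\ge\frac{\lambda}{6a^2\eta^2}=\frac{\lambda}{6\nu'\eta}\ge cH(\nu).$$
Finally, apply Lemma 4 with $\delta=\nu^{1/2}$. On its event, $\|\hat f_{n2}\|_n^2\le8\nu$, while $\|\hat f_{nj}\|_n^2\ge25\nu/2$ for all $j\ge3$. $\Box$

*Proof of Proposition 1.* The upper bound follows from (9) and (3). For the lower bound, use Example 2 with $\beta=1$,
$$\eta=\{\delta/(c_1c_2)\}^{1/(d+1/q)},\qquad a=c_2\eta^d,$$
and $p$ as in (11). For small $\delta$ we have $\eta\le1/4$. By Lemma 5, every inactive variable has $\|f_j\|_q\ge\delta$. There are at least $\lambda\eta^{-2d-2}/6$ of them. $\Box$
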